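# On the Consistency of Change-Point Detection Based on Pairwise Distances: A Short Proof

Claude

*Autonomous unpublished manuscript*

> *Abstract:* Ghoshal, Banerjee and Ghosh (2025) showed that a scan of averaged pairwise distances locates and detects a change-point when the dimension diverges and the sample size stays fixed. We derive both parts of their theorem from one deterministic inequality, which says that the true split maximises the noiseless statistic among all divisions of the sample into two groups. Its proof is an application of the Cauchy–Schwarz inequality to four randomly drawn indices. The argument also identifies the limiting permutation p-value as $2/\binom n\tau$, and so replaces their sufficient condition for detection by a weaker one that is also necessary. The same inequality yields their results on other distances, sparse signals and growing samples.

## 1. Introduction

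Suppose that a sequence of $n$ independent observations in $\mathbb R^d$ switches from one distribution to another after an unknown time $\tau$. A common way to find $\tau$ is to compute a two-sample statistic at each candidate split, take the largest value, and calibrate it by permutation. Matteson and James (2014) did this with the energy statistic. Ghoshal, Banerjee and Ghosh (2025), referred to below as GBG, used the statistic of Biswas and Ghosh (2014), which responds better to changes of scale in high dimensions. Their central result (their Theorem 2) establishes consistency in the high dimension, low sample size (HDLSS) regime, where $n$ is fixed and $d\to\infty$.

In this regime, scaled pairwise distances converge to constants (see Hall et al., 2005), and the task is to compare the limits of the statistic under different relabellings. Such comparisons were made for two-sample tests by Biswas and Ghosh (2014), Sarkar and Ghosh (2018) and Zhu and Shao (2021). There the group sizes are fixed, whereas a scan compares groups of different sizes. Dawn et al. (2025) proved the consistency of some clustering-based change-point tests when $\binom n\tau>2/\alpha$ by counting the perfectly sorted arrangements, and we use the same count. For an energy-type scan, the mean curve is a known function times one scalar signal (see Ray Choudhury and Xie, 2026). The statistic of GBG is harder to handle, since it involves two signals that may have opposite signs.

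The only earlier proof of the theorem that we know is the original one. For localisation, it computes the limits of three averages on each side of $\tau$ and compares the resulting expressions. For detection, it makes a second calculation with nine weights, separates main terms from corrections, and solves a quadratic inequality. This produces a set $\mathcal B$ of exceptional permutations, whose proportion must not exceed the level $\alpha$. The following example shows how much is lost in these steps.

**Example 1.** Let $n=30$ and $\tau=6$, with a change from $\mathcal N(0,I_d)$ to $\mathcal N(0,1.3I_d)$. Table 1 of GBG gives $|\mathcal B|/n!\approx0.21$, so their theorem does not guarantee detection at level $0.05$. We shall see that the limiting p-value is $2/\binom{30}{6}\approx3.4\times10^{-6}$.

In this article, both calculations are replaced by a single inequality, and the statistic is evaluated only at the true split. Section 2 describes the method and states this inequality (Lemma 1) along with the large sample result. Section 3 gives the main theorem (Theorem 2) and then the remaining high-dimensional results. Section 4 has some closing remarks. Proofs are in the Appendix. The complete proof of the main theorem consists of the first two proofs in Appendix B and uses nothing from Appendix A.

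## 2. The method and a basic inequality

Let $Z_1,\ldots,Z_\tau\sim F_1$ and $Z_{\tau+1},\ldots,Z_n\sim F_2$ be independent, and write $[t]=\{1,\ldots,t\}$. The candidate change-points form the set $\mathcal A_n=\{m,\ldots,n-m\}$. Here $\delta_n$ is a trimming fraction, and $m\ge2$ is $n\delta_n$ rounded to an integer in either direction. As in GBG, we assume throughout that $\tau\in\mathcal A_n$.

A *split* is a set $A\subset[n]$ with $2\le|A|\le n-2$. For a symmetric array $H=(H_{ij})_{i\ne j}$, let $T_{11}$, $T_{22}$ and $T_{12}$ be the averages of its entries within $A$, within $A^c$, and between $A$ and $A^c$. With $w(t)=t(n-t)/n^2$, define

$$R_A(H)=\Big[w(|A|)\big\{(T_{12}-T_{11})^2+(T_{12}-T_{22})^2\big\}\Big]^{1/2}.$$

Clearly $R_A=R_{A^c}$. Since $R_A(H)$ is the Euclidean norm of a linear function of $H$, and $w\le1/4$,

$$|R_A(H)-R_A(H')|\le R_A(H-H')\le\sqrt2\,\max_{i\ne j}|H_{ij}-H'_{ij}|.\tag{2.1}$$

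The method of GBG uses the array $G_{ij}=\|Z_i-Z_j\|$. The estimate $\widehat T_n$ is any maximiser of $R_{[t]}(G)$ over $t\in\mathcal A_n$. For a permutation $\pi$, put $\pi[t]=\{\pi(1),\ldots,\pi(t)\}$ and

$$\widehat S_n^{\pi}=\max_{t\in\mathcal A_n}R_{\pi[t]}(G)^2,\qquad \widehat S_n=\widehat S_n^{\mathrm{id}},\qquad \widehat p_n=\frac{\#\{\pi:\widehat S_n^\pi\ge\widehat S_n\}}{n!}.$$

The change is *detected* at level $\alpha\in(0,1)$ if $\widehat S_n$ exceeds the $(1-\alpha)$-quantile of the values $\widehat S_n^\pi$, which is the same as $\widehat p_n\le\alpha$. Multiplying $G$ by a positive constant changes neither $\widehat T_n$ nor $\widehat p_n$.

Give the index $i$ the *label* $c(i)=1$ if $i\le\tau$, and $c(i)=2$ otherwise. A *block array* is a non-random array of the form $M_{ij}=\eta_{c(i)c(j)}$ with $\eta_{12}=\eta_{21}$. The array $\mathbb EG$ is an example. The *signal* of a block array is

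$$\omega=(\omega_1,\omega_2)=(\eta_{12}-\eta_{11},\ \eta_{12}-\eta_{22}).$$

Call a pair of indices *mixed* if their labels differ. There are $\tau(n-\tau)$ mixed pairs. Let $N(A)$ count those with one member in $A$ and the other in $A^c$.

**Lemma 1.** *For every block array $M$ and every split $A$,*

$$R_A(M)^2\le\frac{N(A)}{n^2}\,\|\omega\|^2,\tag{2.2}$$

*with equality for $A=[\tau]$. Moreover, $N(A)<N([\tau])=\tau(n-\tau)$ unless $A$ is $[\tau]$ or $[\tau]^c$.*

We first record what this gives when $d$ is fixed and $n\to\infty$. As in Section 2 of GBG, first moments are taken to be finite. Since $\tau$ moves with $n$, a claim of almost sure convergence refers to a joint law for the samples of different sizes, which GBG leave unspecified. One choice is to take independent i.i.d. sequences $X_i\sim F_1$ and $Y_i\sim F_2$, and set

$$(Z_1,\ldots,Z_n)=(X_1,\ldots,X_\tau,\ Y_{n-\tau},\ldots,Y_1).\tag{2.3}$$

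We call $F_1,F_2$ *sub-exponential* if every coordinate of every difference $W=Z_i-Z_j$ satisfies $\mathbb E\exp(|W^{(q)}|/K_0)\le2$, where $K_0$ depends on neither $n$ nor $d$. GBG assume a uniform bound on the exponential Orlicz norms of all one-dimensional projections, which implies this by the triangle inequality.

**Theorem 1.** *Let $F_1\ne F_2$ be fixed distributions with finite first moments, and let $\tau=\lfloor n\theta\rfloor$ with $\theta\in(0,1)$. Suppose that $\delta_n\to0$ and $n\delta_n/\log n\to\infty$.*

*(a) $\widehat T_n/n\to\theta$ almost surely under (2.3), and hence in probability under any joint law.*

*(b) If $F_1,F_2$ are sub-exponential, the convergence is almost sure under any joint law, and the probability of detection tends to one at every level.*

A remark at the end of Appendix B shows that, with first moments alone, almost sure convergence does depend on the joint law. So part (a) needs a specification such as (2.3).

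## 3. High-dimensional behaviour of the method

Now fix $n$ and $\tau$, and let $d\to\infty$. Let $\mu_r$ and $\Sigma_r$ be the mean and the covariance matrix of $F_r$. For $r,s\in\{1,2\}$, let $W_{rs}$ denote the difference of independent observations from $F_r$ and $F_s$. The assumptions of GBG are as follows.

- **(A1)** The fourth moments of the coordinates of $F_1$ and $F_2$ are uniformly bounded.
- **(A2)** $\sum_{q\ne q'}\big|\mathrm{Corr}\big((W_{rs}^{(q)})^2,(W_{rs}^{(q')})^2\big)\big|=o(d^2)$ for all $r,s$.
- **(A3)** $\|\mu_1-\mu_2\|^2/d\to\nu^2$, and $\operatorname{tr}\Sigma_r/d\to\sigma_r^2$ for $r=1,2$.

GBG invoke (A3) without displaying it. The form above is the one used in the proof of their Lemma A.7.

To state their condition for detection, let $p_\pi(t)$ and $q_\pi(t)$ be the proportions of label 1 in $\pi[t]$ and in its complement. Put

$$\rho_{n,\tau}=-\frac{2w(m)}{m-1}+\sqrt{\Big(\frac{2w(m)}{m-1}\Big)^2+2w(\tau)-\frac{w(m)}{(m-1)^2}},$$

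$$\mathcal B=\Big\{\pi:\max_{t\in\mathcal A_n}|p_\pi(t)-q_\pi(t)|>\rho_{n,\tau}\Big\}.$$

The next result contains Theorem 2 of GBG as its parts (a) and (c).

**Theorem 2.** *Assume (A1)–(A3), with $\nu^2>0$ or $\sigma_1^2\ne\sigma_2^2$. As $d\to\infty$, the following hold.*

*(a) $\mathbb P(\widehat T_n=\tau)\to1$.*

*(b) $\mathbb P\big(\widehat p_n=2/\binom n\tau\big)\to1$. So the probability of detection at level $\alpha$ tends to one if $2/\binom n\tau\le\alpha$, and to zero otherwise.*

*(c) In particular, the probability of detection tends to one if $|\mathcal B|/n!\le\alpha$.*

For $\alpha=0.05$, the condition in (b) holds for every admissible $\tau$ once $n\ge10$. By comparison, Table 1 of GBG calls for 30 to 50 observations to meet the condition in (c).

### 3.1 Other distance functions

Let $h,\psi:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $h(0)=\psi(0)=0$. Following Sarkar and Ghosh (2018), GBG also apply the method to the array

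$$G_{ij}=h\Big(\frac1d\sum_{q=1}^d\psi\big(|Z_i^{(q)}-Z_j^{(q)}|\big)\Big).\tag{3.1}$$

For this array, put $\eta_{rs}=h\big(d^{-1}\sum_q\mathbb E\psi(|W_{rs}^{(q)}|)\big)$ and $\mathcal E_d=2\eta_{12}-\eta_{11}-\eta_{22}$. Assumptions (A1) and (A2) are replaced by the following one.

- **(A4)** For all $r,s$, the variables $\psi(|W_{rs}^{(q)}|)$ have uniformly bounded second moments, and the sum of their absolute correlations over $q\ne q'$ is $o(d^2)$.

**Theorem 3.** *If (A4) holds and $\liminf_{d\to\infty}\mathcal E_d>0$, the conclusions of Theorem 2 hold for the array (3.1).*

This contains Theorem 3 of GBG.

### 3.2 Behaviour under sparse signals

Inequality (2.2) is homogeneous in $\omega$. The signal may therefore shrink with $d$, provided that the noise shrinks faster. This leads to the following result, which contains Theorems 4 and 5 of GBG. We write $x\gg y$ when $x/y\to\infty$.

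**Theorem 4.** *The conclusions of Theorem 2 hold in each of the following cases.*

*(i) The distance is Euclidean, (A1) holds, $\liminf_d\operatorname{tr}\Sigma_r/d>0$ and $\mathrm{Var}(\|W_{rs}\|^2)=O(v_d^2)$ for all $r,s$, and*
$$\|\mu_1-\mu_2\|^2+|\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2|\gg v_d.$$

*(ii) The array is (3.1) with $h(x)=x$, $\mathrm{Var}\big(\sum_q\psi(|W_{rs}^{(q)}|)\big)=O(v_d^2)$ for all $r,s$, and $d\,\mathcal E_d\gg v_d$.*

### 3.3 What if the sample size grows as well?

Now let $n\to\infty$, possibly along a subsequence, and allow $d$, $F_1$ and $F_2$ to depend on $n$. Lemma 1 again shortens the treatment of the permutations. Wherever a shuffled sequence is cut, one of its two halves stays whole, and that half holds about a quarter of the mixed pairs. By (2.2), the noiseless permuted statistic is then at most about three quarters of the unpermuted one, which is enough for detection.

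**Theorem 5.** *Let $\tau=\lfloor n\theta\rfloor$ with $\theta\in(0,1)$, let $n\delta_n/\log n\to\infty$, and let $\omega$ be the signal of $\mathbb EG$. Assume one of the following.*

*(i) The distance is Euclidean, $F_1,F_2$ are sub-exponential, and $\|\omega\|^2\gg d\log n/n$.*

*(ii) The array (3.1) is uniformly bounded, and $\|\omega\|^2\gg\log n/n$.*

*Then (a) $\widehat T_n/n\to\theta$ almost surely under any joint law, and (b) the probability of detection tends to one at every level.*

Theorems 6 and 7 of GBG are stated in terms of the gap

$$\Delta=R_{[\tau]}(\mathbb EG)^2-\max_{t\in\mathcal A_n:\,|t-\tau|\ge\delta n}R_{[t]}(\mathbb EG)^2,\qquad\delta>0.$$

Their hypotheses include $\Delta\gg d\log n/(n\delta_n)$ in case (i) and $\Delta\gg\{\log n/(n\delta_n)\}^{1/2}$ in case (ii). Since $\Delta\le\|\omega\|^2$ and $\delta_n\le1$, Theorem 5 contains both results.

## 4. Concluding remarks

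The noiseless statistic at any split is controlled by the number of mixed pairs that the split separates. This one fact accounts for localisation and detection in all the regimes considered by GBG. For fixed $n$, it also shows that their method needs essentially the same sample size as the clustering-based tests of Dawn et al. (2025).

We have not treated the sub-Gaussian refinement that GBG mention in a remark, or their algorithm for multiple change-points. The proof of Lemma 1 uses the fact that there are only two labels, and a version for more labels would be a natural first step towards analysing that algorithm.

## 5. Appendix

### Appendix A: Auxiliary results for growing samples

These two lemmas are needed only for Theorems 1 and 5. The first uses the averaging device of Hoeffding (1963, Section 5). The second separates signal from noise by subadditivity, as Dobriban (2022) does for general randomisation tests.

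**Lemma A.1.** *Let $G_{ij}=\varphi(Z_i,Z_j)$ for a symmetric function $\varphi\ge0$. Suppose that $\mathbb Ee^{G_{ij}/K}\le4$ for all $i\ne j$, and that $\lfloor m/2\rfloor\ge3\log n$. Then, for every fixed $\pi$,*

$$\mathbb P\Big(\max_{t\in\mathcal A_n}R_{\pi[t]}(G-\mathbb EG)>34K\sqrt{\log n/n}\Big)\le6/n^2.$$

*Proof.* By scaling, take $K=1$. For $|\lambda|\le1$ and $x\ge0$, the exponential series gives $e^{\lambda x}\le1+\lambda x+\lambda^2(e^x-1)$. Hence $\mathbb Ee^{\lambda(G_{ij}-\mathbb EG_{ij})}\le e^{3\lambda^2}$.

Fix $t$, put $k=\lfloor\min(t,n-t)/2\rfloor$, and let $T$ be one of the three averages of $G-\mathbb EG$ for the split $\pi[t]$. Consider all collections of $k$ disjoint pairs among the pairs that enter $T$. By symmetry, $kT$ is the average, over these collections, of the sum of the $k$ corresponding entries. Each such sum has independent terms, so Jensen's inequality gives $\mathbb Ee^{\lambda kT}\le e^{3k\lambda^2}$ for $|\lambda|\le1$. With $\lambda=(3\log n/k)^{1/2}\le1$, Markov's inequality yields

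$$\mathbb P(|T|>4\lambda)\le2e^{-k\lambda^2}=2/n^3.$$

There are at most $3n$ averages in all. Outside the union of these events, $w(t)\le3k/n$ gives, for every $t$,

$$R_{\pi[t]}(G-\mathbb EG)\le\sqrt{3k/n}\cdot8\sqrt2\,\lambda=24\sqrt2\,\sqrt{\log n/n}<34\sqrt{\log n/n}.\qquad\square$$

**Lemma A.2.** *Let $M$ be a block array with $\omega\ne0$. Put $R_*=R_{[\tau]}(M)=\sqrt{w(\tau)}\,\|\omega\|$ and $\varepsilon_\pi=\max_{t\in\mathcal A_n}R_{\pi[t]}(G-M)/R_*$. Let $\Pi$ be a uniform random permutation, independent of the data.*

*(a) $|\widehat T_n-\tau|/n\le4\varepsilon_{\mathrm{id}}$.*

*(b) If $n\to\infty$, $\tau/n\to\theta\in(0,1)$, and $\varepsilon_{\mathrm{id}},\varepsilon_\Pi\to0$ in probability, then $\widehat p_n\to0$ in probability.*

*Proof.* (a) The ratio $N([t])/N([\tau])$ equals $t/\tau$ for $t\le\tau$ and $(n-t)/(n-\tau)$ for $t\ge\tau$. In both cases it is at most $1-|t-\tau|/n$. By (2.1), Lemma 1 and $\sqrt{1-x}\le1-x/2$,

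$$1-\varepsilon_{\mathrm{id}}\le\frac{R_{[\tau]}(G)}{R_*}\le\frac{R_{[\widehat T_n]}(G)}{R_*}\le1-\frac{|\widehat T_n-\tau|}{2n}+\varepsilon_{\mathrm{id}}.$$

(b) Let $Q_1$ and $Q_2$ consist of the first and the last $\lfloor n/2\rfloor$ terms of $\Pi(1),\ldots,\Pi(n)$. Each count $|Q_l\cap[\tau]|$ is hypergeometric, with mean $\tau/2+O(1)$ and variance at most $n$. By Chebyshev's inequality, each $Q_l$ contains $\{1/4+o_P(1)\}\tau(n-\tau)$ mixed pairs.

For every $t$, either $Q_1\subset\Pi[t]$ or $Q_2\subset\Pi[t]^c$. Thus $\max_tN(\Pi[t])\le\{3/4+o_P(1)\}\tau(n-\tau)$. Now Lemma 1 and (2.1) give $\widehat S_n^\Pi/R_*^2\le3/4+o_P(1)$, while $\widehat S_n/R_*^2\ge1-o_P(1)$. So $\mathbb E\widehat p_n=\mathbb P(\widehat S_n^\Pi\ge\widehat S_n)\to0$. $\square$

### Appendix B: Proofs of Lemma 1 and the theorems

Theorem 1 is proved last, since it uses Theorem 5. The moment calculations that give convergence of distances in Theorems 2–4 are standard and are essentially those of GBG.

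**Proof of Lemma 1.** Let $t=|A|$. Draw two indices at random without replacement from $A$, and call their labels $a,a'$. Independently, do the same in $A^c$, and call the labels $b,b'$. The variables

$$U=\eta_{ab}-\eta_{aa'},\qquad V=\eta_{ab}-\eta_{bb'}$$

have means $T_{12}-T_{11}$ and $T_{12}-T_{22}$. As there are only two labels,

$$U^2=\omega_a^2\,\mathbf 1\{a'\ne b\},\qquad V^2=\omega_b^2\,\mathbf 1\{a\ne b'\}.$$

Each of these two events has probability $N(A)/\{t(n-t)\}$. So the Cauchy–Schwarz inequality gives

$$n^2R_A(M)^2=t(n-t)\big\{(\mathbb EU)^2+(\mathbb EV)^2\big\}\le N(A)\,\mathbb E(U^2+V^2).$$

Now $U^2+V^2\le\omega_1^2+\omega_2^2$ unless $a=b$ and both events occur, that is, unless $(a,a',b,b')$ is $(1,2,1,2)$ or $(2,1,2,1)$. On these two outcomes, $U^2+V^2$ equals $2\omega_1^2$ and $2\omega_2^2$, respectively. They are equally likely, as one sees by reversing the order of the draws. Hence $\mathbb E(U^2+V^2)\le\|\omega\|^2$, which proves (2.2).

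For $A=[\tau]$ we have $T_{rs}=\eta_{rs}$, so equality holds. Finally, a split that separates every mixed pair puts all indices $j>\tau$ on the side opposite to the index 1, and then all indices $i\le\tau$ on the side of the index 1. $\square$

**Proof of Theorem 2.** We first show that (a)–(c) hold whenever there are block arrays $M$, possibly depending on $d$, with $\omega\ne0$ for large $d$ and

$$\max_{i\ne j}|G_{ij}-M_{ij}|=o_P(\|\omega\|).\tag{5.1}$$

By Lemma 1, every split $A\ne[\tau],[\tau]^c$ satisfies $R_{[\tau]}(M)-R_A(M)\ge\kappa\|\omega\|$, where $\kappa>0$ depends only on $n$ and $\tau$. By (2.1) and (5.1), with probability tending to one, $[\tau]$ and $[\tau]^c$ are then the only maximisers of $R_A(G)$.

On this event $\widehat T_n=\tau$, which proves (a). On the same event, $\widehat S_n^\pi\ge\widehat S_n$ holds exactly when $\pi[\tau]=[\tau]$ or $\pi[n-\tau]=[\tau]^c$; note that $\tau$ and $n-\tau$ both lie in $\mathcal A_n$. There are $2\,\tau!\,(n-\tau)!$ such permutations, which proves (b). Each of them has $\max_t|p_\pi(t)-q_\pi(t)|=1$, whereas $\rho_{n,\tau}\le\sqrt{2w(\tau)}<1$. So they all belong to $\mathcal B$, and (c) follows.

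It remains to check (5.1). By (A1) and (A2), $\mathrm{Var}(\|W_{rs}\|^2)=O(d)+o(d^2)$. Also,

$$\mathbb E\|W_{rs}\|^2=\|\mu_r-\mu_s\|^2+\operatorname{tr}\Sigma_r+\operatorname{tr}\Sigma_s.\tag{5.2}$$

By (A3) and Chebyshev's inequality, $G/\sqrt d$ converges in probability to the block array with $\eta_{rr}=(2\sigma_r^2)^{1/2}$ and $\eta_{12}=(\nu^2+\sigma_1^2+\sigma_2^2)^{1/2}$. Its signal vanishes only if $\sigma_1^2=\sigma_2^2$ and $\nu^2=0$. So (5.1) holds for $G/\sqrt d$, which gives the same $\widehat T_n$ and $\widehat p_n$ as $G$. $\square$

**Proof of Theorem 3.** By (A4), the argument of $h$ in (3.1) has bounded mean and variance tending to zero. Since $h$ is uniformly continuous on bounded intervals, $G_{ij}-\eta_{c(i)c(j)}\to0$ in probability. Also, $\sqrt2\,\|\omega\|\ge\omega_1+\omega_2=\mathcal E_d$. So (5.1) holds. $\square$

**Proof of Theorem 4.** (i) Take $\eta_{rs}=(\mathbb E\|W_{rs}\|^2)^{1/2}$. By (5.2), (A1) and the trace condition, each $\eta_{rs}$ is of exact order $\sqrt d$. Therefore

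$$|G_{ij}-M_{ij}|\le|G_{ij}^2-M_{ij}^2|/M_{ij}=O_P(v_d/\sqrt d).$$

With $x=\|\mu_1-\mu_2\|^2$ and $y=\operatorname{tr}\Sigma_2-\operatorname{tr}\Sigma_1$, we have

$$\omega_1=\frac{x+y}{\eta_{12}+\eta_{11}},\qquad\omega_2=\frac{x-y}{\eta_{12}+\eta_{22}}.$$

One of the two numerators equals $x+|y|$. So $\|\omega\|\gg v_d/\sqrt d$, and (5.1) holds.

(ii) Take $M=\mathbb EG$. Then $G_{ij}-M_{ij}=O_P(v_d/d)$ and $\sqrt2\,\|\omega\|\ge\mathcal E_d\gg v_d/d$, so (5.1) holds again. $\square$

**Proof of Theorem 5.** In case (ii), the moment condition of Lemma A.1 holds with $K$ equal to the bound on the array. In case (i), it holds with $K=K_0\sqrt d$. Indeed, $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, being a power series with positive coefficients. So, for $W=Z_i-Z_j$,

$$\mathbb Ee^{\|W\|/K}\le2\,\mathbb E\cosh\frac{\|W\|}{K_0\sqrt d}\le\frac2d\sum_{q=1}^d\mathbb E\cosh\frac{W^{(q)}}{K_0}\le4.$$

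Take $M=\mathbb EG$ in Lemma A.2. Since $w(\tau)\to\theta(1-\theta)>0$, in both cases $x_n=34K\sqrt{\log n/n}\,/R_*$ tends to zero. For large $n$, Lemma A.1 gives $\mathbb P(\varepsilon_\pi>x_n)\le6/n^2$ for every fixed $\pi$, and hence also for $\Pi$. By the Borel–Cantelli lemma, $\varepsilon_{\mathrm{id}}\to0$ almost surely. Both conclusions now follow from Lemma A.2. $\square$

**Proof of Theorem 1.** We use the following result of Baringhaus and Franz (2004). If $X,X'\sim F_1$ and $Y,Y'\sim F_2$ are independent random vectors in $\mathbb R^d$ with finite first moments, and $F_1\ne F_2$, then

$$2\mathbb E\|X-Y\|-\mathbb E\|X-X'\|-\mathbb E\|Y-Y'\|>0.$$

The left side is $\omega_1+\omega_2$ for $M=\mathbb EG$. So $\omega$ is a fixed non-zero vector, and part (b) is a special case of Theorem 5(i).

For part (a), by Lemma A.2(a) it suffices to show that $\max_tR_{[t]}(G-\mathbb EG)\to0$ almost surely. Fix a positive integer $L$, and write $G=G'+H$ with $G'_{ij}=\min(G_{ij},2L)$. By Lemma A.1 and the Borel–Cantelli lemma, $\max_tR_{[t]}(G'-\mathbb EG')\to0$ almost surely.

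Put $y_i=(\|Z_i\|-L)_+$ and $\gamma_L=\mathbb E(\|X\|-L)_++\mathbb E(\|Y\|-L)_+$, and let $\bar y_A$ be the average of the $y_i$ over $A$. Since $0\le H_{ij}\le y_i+y_j$, the three averages of $H$ lie between $0$ and $2\max(\bar y_{[t]},\bar y_{[t]^c})$. Likewise, those of $\mathbb EH$ lie between $0$ and $2\gamma_L$. Hence

$$R_{[t]}(H)\le\sqrt{8w(t)}\,\max(\bar y_{[t]},\bar y_{[t]^c}),\qquad R_{[t]}(\mathbb EH)\le2\gamma_L.\tag{5.3}$$

Under (2.3), for $t\le\tau$ the average $\bar y_{[t]}$ is taken over $X_1,\ldots,X_t$, where $t\ge m\to\infty$. For $t>\tau$ it is at most $\tau^{-1}\sum_{i\le n}y_i$. So the strong law of large numbers gives $\limsup_n\max_t\bar y_{[t]}\le\gamma_L/\theta$ almost surely. Symmetrically, $\limsup_n\max_t\bar y_{[t]^c}\le\gamma_L/(1-\theta)$. Therefore, almost surely,

$$\limsup_{n\to\infty}\max_{t\in\mathcal A_n}R_{[t]}(G-\mathbb EG)\le\frac{2\gamma_L}{\min(\theta,1-\theta)}+2\gamma_L.$$

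The right side tends to zero as $L\to\infty$. $\square$

**Remark (the joint law in Theorem 1(a)).** Consider instead the arrangement $(X_1,\ldots,X_\tau,Y_1,\ldots,Y_{n-\tau})$. If second moments are finite, almost sure convergence still holds. Indeed, (5.3) and the Cauchy–Schwarz inequality give $R_{[t]}(H)^2\le8n^{-1}\sum_iy_i^2$ for all $t$, and the almost sure limit of this bound vanishes as $L\to\infty$.

With first moments alone, it can fail. Let $d=1$, $X_i=0$, $\mathbb P(Y_i>y)=y^{-3/2}$ for $y\ge1$, and $m\sim\log^2n$. Almost surely $\sum_iZ_i=O(n)$, so $R_{[t]}(G)$ stays bounded uniformly over $\theta/2\le t/n\le(1+\theta)/2$. At $t=n-m$, we have $T_{11}=O(1)$ and $T_{12}\ge\tau Z_n/(nm)$. By the second Borel–Cantelli lemma, $Z_n=Y_{n-\tau}>(n-\tau)^{2/3}$ for infinitely many $n$. Along these $n$, $R_{[n-m]}(G)$ is at least of order $n^{1/6}/\log n$. So, with probability one, $\widehat T_n/n$ does not converge to $\theta$.
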